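# Sample Size Thresholds for Nonparametric Feature Selection under a Tensor Product Gaussian Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Wang and Zeng proposed a tensor product kernel for selecting features that interact to any order, and analyzed it for a fixed number of important features. We determine how many observations the task requires when this number, $q$, grows. We assume that the $p$ features are independent and identically distributed, and that the outcome depends on a draw from the Gaussian process with that kernel, through a smooth bounded model such as the logistic. The model parameters are known, and $p$ ranges from superpolynomial to doubly exponential in $q$. For every $D\le q$ we give a critical sample size, sharp up to a factor polynomial in $q$. Above it, a search that adds $D$ features at a time recovers the important set exactly. Below it, no such search, whatever its criterion, meets a single important feature among the first $p^{1-\delta}$ that it visits, and a matching low-degree bound holds. For $D=q$ the lower bound covers all methods. When $\log p$ is polynomial in $q$, selection by any method, selection one feature at a time, and prediction therefore have three different exponential thresholds. Marginal screening attains the second, and coordinate descent on the kernel weights cannot improve its exponent.

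## 1 Introduction

Biomedical outcomes often depend on a small part of the measured features, which may act jointly in ways that no linear or additive model describes. For such data, one would like to know how many subjects are needed to identify the features, and whether a practical algorithm can work with that number.

Yu, Wang and Zeng (2021) approached the problem with the kernel $\prod_m\{1+\lambda_m\kappa(x_m,x_m')\}$, whose expansion contains interactions of every order. They estimated the weights $\lambda_m$ by coordinate descent and showed that some local minimizer has the oracle property when the number $q$ of important features is fixed. Other work gives guarantees for computable solutions when the signal is hierarchical, so that features can be discovered one or a few at a time (Azadkia and Chatterjee, 2021; Ruan, Liu and Jordan, 2021, 2025; Zhu et al., 2025). For fixed $q$ and independent features, the query complexity is governed by the largest group of features that must be discovered together (Joshi, Misiakiewicz and Srebro, 2024). A randomly chosen function has main effects, so it is an easy case in these theories (see also Blum and Langley, 1997).

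Less is known when $q$ grows. Comminges and Dalalyan (2012) showed that selection over Sobolev-type classes requires $q=O(\log n)$. For noiseless Boolean functions, Beretta, Harms and Koch (2025) showed that about $2^{q/2}$ observations are necessary and sufficient. Neither result restricts computation. Hardness results such as Vardi (2026) concern worst-case functions and do not locate a critical sample size. For Gaussian process priors, Jiang and Tokdar (2021) proved selection consistency at a fixed smooth function.

In this paper, we study the typical function of the tensor product kernel, namely a draw from the associated Gaussian process. All its main effects and interactions are nonzero, and the expected importance of each feature stays constant as $q$ grows. Let $\rho$ be the univariate factor of the kernel, scaled to have unit diagonal. Let $m_1$ and $m_2$ be its first two moments at a pair of independent feature values, and let $H$ be the entropy of its eigenvalues. For independent features, under the conditions of Section 3 and with $\log p$ polynomial in $q$, we obtain the following thresholds, up to factors $e^{o(q)}$.

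| Task | Sample size |
|---|---|
| Selection by any method | $m_2^{-q/2}$ |
| Selection by a search adding $D$ features at a time | $m_1^{-(q-D)}m_2^{-D/2}$ |
| Selection by a search adding one feature at a time | $m_1^{-q}$ |
| Prediction, with the important features known | $e^{Hq}$ |

Here $m_2^{-1/2}<m_1^{-1}<e^H$ always holds. Interactions thus reduce the required sample size exponentially, but a search gains an exponential factor only if it adds a constant fraction of $q$ features in one step. On the other hand, exact selection is possible in linear time at sample sizes where no predictor asymptotically beats a constant. We also obtain the thresholds when $\log p$ is a power of $n$, the ultra-high dimensional regime of Yu et al. (2021).

The main difficulty is to bound the information in $k$ important features while the other $q-k$ are hidden. The outcomes then follow a non-Gaussian mixture. We bound its likelihood ratio using the pointwise positivity of the kernel and a second-order Gaussian concentration inequality. The conditional low-degree calculation follows Bandeira et al. (2022) and Kunisky (2025); see Wein (2025) for a survey. A tradeoff of a similar kind is known for sparse principal components (Ding et al., 2024). The prediction threshold is a sampling version of a result of Lifshits and Tulyakova (2006), and we include it for comparison.

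Section 2 describes the model, the class of searches and our algorithm. Section 3 contains two preliminary theorems and the main result. Section 4 evaluates the thresholds for binary features, Section 5 treats Gaussian process regression, and Section 6 discusses limitations.

## 2 Method

We observe $(X_i,Y_i)$, $i=1,\dots,n$, where $X_i\in\mathbb R^p$. The entries $X_{im}$ are independent with a common nondegenerate, compactly supported law $\nu$. Integrals over feature values are taken with respect to $\nu$ or its powers. We write $\mathbf Y$ for the outcome vector and $\mathbf X_T$ for the feature columns indexed by $T$. For fixed $\lambda,\sigma>0$, define
$$
\rho(s,s')=\frac{1+\lambda\exp\{-(s-s')^2/2\sigma^2\}}{1+\lambda},\qquad K_T(x,x')=\prod_{m\in T}\rho(x_m,x'_m).
$$
This is the kernel of Yu et al. (2021) with weight $\lambda$ on $T$ and zero elsewhere, scaled so that $K_T(x,x)=1$.

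The important set $S$ is uniform among the subsets of $\{1,\dots,p\}$ of size $q$. Given $S$, the function $f$ is a centered Gaussian process with covariance $K_S$. Both are independent of the features. The outcomes are then independent, with $Y_i\sim P_{f(X_i)}$ for a fixed family $\{P_z:z\in\mathbb R\}$ of laws on $\mathbb R$. Only $S$ and $f$ are unknown.

Let $m_r=\iint\rho^r$. Each $j\in S$ satisfies $E\{f(X)-E[f(X)\mid f,X_{-j}]\}^2=1-m_1$, so the features do not become weaker as $q$ grows. Let $\rho=\sum_l\mu_le_l\otimes e_l$ be the Mercer expansion. Then $\sum_l\mu_l=1$ and $\sum_l\mu_l^2=m_2$. Taylor expansion of the Gaussian kernel shows that $\mu_l$ decays at least geometrically, so $H=-\sum_l\mu_l\log\mu_l$ is finite. Since $0<\rho\le1$ and $\rho$ is not constant, Jensen's inequality gives
$$
m_2^{-1/2}<m_1^{-1}<m_2^{-1}\le e^H. \tag{1}
$$

For $|T|=k$, the eigenvalues $\mu_{\mathbf l}$ and eigenfunctions $e_{\mathbf l}$ of $K_T$ are products indexed by $\mathbf l=(l_1,\dots,l_k)$. Define
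$$
N_k=nm_1^{q-k},\qquad I_k=I_k(n)=\sum_{\mathbf l}\omega(N_k\mu_{\mathbf l}),\qquad \omega(x)=\frac{x^2}{1+x}.
$$
We will see that $I_k$ measures the information carried by $k$ important features. The **critical sample size** $n_D$ is the real solution of
$$
I_D(n_D)=\log p. \tag{2}
$$

The function $\omega$ is convex and increasing, with $\omega(0)=0$ and $c\,\omega(x)\le\omega(cx)\le c^2\omega(x)$ for $c\ge1$. Together with $\max_l\mu_l\ge m_1$ and $\sum_l\mu_l=1$, this gives
$$
I_k\le I_{k+1}\le m_1^{-2}I_k,\qquad I_k(cn)\ge cI_k(n)\quad(c\ge1). \tag{3}
$$
Moreover, $I_0=\omega(nm_1^q)$, and $\omega(y)\le I_D\le y^2$ for $y=N_Dm_2^{D/2}$. Hence, for $p\ge3$,
$$
n_1\asymp m_1^{-q}\log p,\qquad \sqrt{\log p}\le n_D\,m_1^{q-D}m_2^{D/2}\le2\log p. \tag{4}
$$

**Definition.** A *$D$-search with budget $v$* maintains a list $V$ of visited features, initially empty. At each step, it scores every nonempty block $T$ of at most $D$ unvisited features. The score may be any measurable function of the blocks chosen so far, $T$, $\mathbf Y$, $\mathbf X_{V\cup T}$ and an independent random seed. The block with the highest score is added, with ties broken by a fixed order. The search stops instead if that score is not positive or if adding the block would make $|V|>v$. Its output is a subset of $V$.

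The cost of computing a score is unrestricted. Marginal screening and forward-backward selection with any criterion are 1-searches.

So is the coordinate descent algorithm of Yu et al. (2021), with any loss and with tuning parameters fixed in advance. Let $V$ consist of the features whose weights have ever been positive; the other features have not affected the iterates. After initialization, run the algorithm on $V\cup\{m\}$ alone, keeping the original schedule of updates. Score $m$ by the reciprocal of the time at which its weight first becomes positive, or by zero if it never does. The highest score identifies the next feature activated in the full run.

We now give a procedure that attains (2). Let $\phi(s)=s-\int u\,d\nu(u)$, and let $\psi$ be the bounded transformation of the outcome specified in (C2) below.

**Algorithm 1.** *Input:* the data and an integer $0\le k<q$.

1. For every set $A$ of size $k$, form the kernel
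$$R_A=\sum_{\mathbf l}\frac{N_k\mu_{\mathbf l}}{1+N_k\mu_{\mathbf l}}\,e_{\mathbf l}\otimes e_{\mathbf l}$$
in the features $A$. Let $\mathbf R_A$ be the matrix $(R_A(X_i,X_{i'}))$ with its diagonal set to zero.
2. For every $j\notin A$, compute
$$U_{A,j}=\sum_{i\ne i'}\psi(Y_i)\psi(Y_{i'})\,\phi(X_{ij})\phi(X_{i'j})\,R_A(X_i,X_{i'}).$$
3. With $t=q^2\log p$, accept $(A,j)$ if $U_{A,j}>\sqrt t\,\|\mathbf R_A\|_F+t\|\mathbf R_A\|_{op}$.

*Output:* the set $\widehat S$ of all $j$ for which some $(A,j)$ is accepted.

**Remark 1.** The kernel $R_A$ is the population smoother of ridge regression with kernel $K_A$ and penalty $1/N_k$. The algorithm computes at most $p^{k+1}$ statistics. For $k=0$ it is a form of marginal correlation screening (Fan and Lv, 2008) and takes time $O(np)$.

## 3 Theoretical Properties

We first prove that Algorithm 1 succeeds when $I_k$ is large. We then prove that $I_k$ bounds the likelihood ratio of any $k$ important features. The main theorem combines the two results.

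Let $Z$ be standard normal, let $Q_0=E[P_Z]$ be the marginal law of one outcome, and let $\zeta(z)=dP_z/dQ_0-1$. We use the following conditions.

**(C1).** $q\to\infty$, $\log p/\log q\to\infty$ and $\log\log p=O(q)$.

**(C2).** There is a bounded function $\psi$ such that $g(z)=\int\psi\,dP_z$ is Lipschitz, $E[g(Z)]=0$ and $E[Zg(Z)]\ne0$.

**(C3).** The map $\zeta:\mathbb R\to L_2(Q_0)$ is twice continuously differentiable, and $\zeta,\zeta',\zeta''$ are bounded in norm.

Condition (C1) includes $q\asymp\log p$. Condition (C2) excludes outcome models that are blind to the sign of $f$. Conditions (C2) and (C3) hold for logistic and probit models with binary or ordinal outcomes. They also hold for regression with Gaussian errors and a bounded link, such as $Y=\tanh f(X)+\varepsilon$. The identity link violates (C3) and is treated in Section 5.

Below, $q$ is sufficiently large. The positive constants $c,C$ depend only on the fixed model and on the constants in the $O(q)$ bounds. We identify a kernel with its integral operator. For $|T|=k$ and $0<\gamma\le1$, *splitting at $\gamma$* means writing $K_T=K^++K^-$, where $K^+$ contains the Mercer terms with $N_k\mu_{\mathbf l}>\gamma$. The definition of $I_k$ gives
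$$
N_k\|K^-\|_{op}\le\gamma,\qquad N_k^2\|K^-\|_{HS}^2\le2I_k,\qquad N_k\operatorname{tr}K^+\le2I_k/\gamma. \tag{5}
$$

**Theorem 1.** *Assume (C1), (C2) and $\log n=O(q)$. If $(m_2/m_1)^{q-k}\le q^{-8}$ and $I_k\ge q^{15}\log p$, then Algorithm 1 satisfies $P(\widehat S=S)\to1$.*

*Proof.* We condition on $S$. Suppose first that $j\notin S$. Given $\mathbf Y$ and $\mathbf X_A$, the variables $\phi(X_{ij})$ are independent, centered and bounded. For a vector $\eta$ of such variables and a matrix $M$ with zero diagonal, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$P(|\eta^\top M\eta|>s)\le2\exp\{-c\min(s^2/\|M\|_F^2,\ s/\|M\|_{op})\}.$$
Since $\psi$ is bounded, $(A,j)$ is accepted with probability at most $2e^{-ct}$. There are at most $p^q$ pairs, so $P(\widehat S\subseteq S)\to1$.

Now fix $j\in S$ and one set $A\subseteq S\setminus\{j\}$ of size $k$. It suffices to show that $(A,j)$ is accepted with probability $1-O(q^{-2})$. Write $R=R_A$, $N=N_k$ and $I=I_k$. By construction,
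$$
\|R\|_{op}\le1,\qquad R(x,x)\le N\le n,\qquad\|R\|_{HS}^2\le I,\qquad N\langle R,K_A\rangle_{HS}=I. \tag{6}
$$

*The threshold.* By Markov's inequality, $\|\mathbf R_A\|_F\le qn\sqrt I$ with probability at least $1-q^{-2}$. For the operator norm, we use the dimension-free inequality of Oliveira (2010, Lemma 1). It implies that independent, identically distributed vectors with $\|r_i\|^2\le n$ and $\|E[r_i\otimes r_i]\|_{op}\le1$ satisfy
$$P\Big(\Big\|\sum_{i\le n}r_i\otimes r_i\Big\|_{op}>ns\Big)\le4n^2e^{-cs}\qquad(s\ge C).$$
Apply this to the feature vectors of $R$, with $s=q^2$. The Gram matrix then has norm at most $q^2n$, and its diagonal has norm at most $n$. Both are positive semidefinite, so $\|\mathbf R_A\|_{op}\le q^2n$. Thus, with probability $1-O(q^{-2})$, the threshold in Step 3 is at most
$$
n(q\sqrt{tI}+q^2t)=o(nq^{-5}I). \tag{7}
$$

*The signal.* Let $w(x_A)=E[g(f(X))\phi(X_j)\mid f,X_A=x_A]$ and $\Gamma=\langle w,Rw\rangle$. Let $c_r$ be the coefficients of $g$ in the orthonormal Hermite basis, so that $c_0=0$ and $c_1\neq0$. Write $w=w_1+w_\perp$, where $w_1$ comes from the linear term of $g$. The covariance kernels of $w_1$ and $w_\perp$ are
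$$
c_1^2\beta_1m_1^{q-k-1}K_A\qquad\text{and}\qquad\sum_{r\ge2}c_r^2\beta_rm_r^{q-k-1}K_A^r.
$$
Here powers of kernels are pointwise, and $\beta_r=\iint\phi(s)\phi(s')\rho(s,s')^r\in[0,C]$. We have $\beta_1>0$ because the Gaussian kernel is integrally strictly positive definite.

The variable $W=n\langle w_1,Rw_1\rangle$ is a nonnegative Gaussian quadratic form, and $EW\ge cI$ by (6). Such a form satisfies $Ee^{-sW}\le(1+2sEW)^{-1/2}$. Taking $s=q^4/(2EW)$ gives $P(W\le q^{-4}EW)\le\sqrt e\,q^{-2}$.

To bound $w_\perp$, split $K_A$ at 1. The pointwise product $K^+K_A^{r-1}$ is positive semidefinite with trace $\operatorname{tr}K^+$, and $|K^-K_A^{r-1}|\le|K^-|$. By (5) and (6),
$$N\langle R,K_A^r\rangle_{HS}\le N\operatorname{tr}K^++N\|R\|_{HS}\|K^-\|_{HS}\le4I.$$
Since $m_r\le m_2$ for $r\geq2$, it follows that
$$nE\langle w_\perp,Rw_\perp\rangle\le C(m_2/m_1)^{q-k}I\le Cq^{-8}I.$$
With probability $1-O(q^{-2})$, we therefore have both $W\ge cq^{-4}I$ and $n\langle w_\perp,Rw_\perp\rangle\le q^{-6}I$. The triangle inequality then gives $n\Gamma\ge q^{-5}I$.

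*The sampling error.* Given $f$, the statistic $U_{A,j}$ is a U-statistic with mean $n(n-1)\Gamma$. Its variance is at most
$$C(n^3\|Rw\|^2+n^2\|R\|_{HS}^2)\le C(n^3\Gamma+n^2I).$$
When $n\Gamma\ge q^{-5}I$, Chebyshev's inequality gives $U_{A,j}\ge nq^{-5}I/4$, except with probability $Cq^{10}/I=O(q^{-2})$. Comparison with (7) completes the proof. $\square$

For the next theorem we need three facts about smooth functions of a sequence $G$ of independent standard normal variables. The first two are standard and hold for functions $U,\widetilde U$ with values in a Hilbert space and bounded derivatives.

**(G1)** If $\|\nabla U\|_{HS}\le L$, then $E\|U-EU\|^2\le L^2$ and $P\{\|U-EU\|>(1+s)L\}\le e^{-s^2/2}$.

**(G2)** With $G'$ an independent copy of $G$,
$$E\langle U-EU,\widetilde U-E\widetilde U\rangle=\int_0^1E\big\langle\nabla U(G),\nabla\widetilde U(sG+\sqrt{1-s^2}\,G')\big\rangle_{HS}\,ds.$$

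**(G3)** If $F$ is real, bounded and satisfies $\|\nabla^2F\|_{op}\le1/3$ everywhere, then $\log Ee^F\le EF+2E|\nabla F|^2$.

Fact (G3) is a form of the second-order concentration inequality of Bobkov, Chistyakov and Götze (2017). In finite dimension it follows from the inequality $Ee^{F-EF}\le Ee^{|\nabla F|^2}$ of Bobkov and Götze (1999). Indeed, $u=|\nabla F|^2$ satisfies $|\nabla u|^2\le u/2$ and $Ee^u<\infty$. A second application gives $Ee^u\le e^{Eu}(Ee^u)^{1/2}$, so $Ee^u\le e^{2Eu}$. The general case follows by conditioning on finitely many coordinates and passing to the limit.

Let $Q$ be the law under which all outcomes and feature values are independent, with $Y_i\sim Q_0$ and $X_{im}\sim\nu$.

**Theorem 2.** *Assume (C3) and $\log n=O(q)$. Fix $S$ and a nonempty $T\subseteq S$ of size $k$. There is an event $\mathcal G_T$, determined by $(f,\mathbf X_T)$ and of probability at least $1-e^{-cq^2}$, such that the measure $P\{(\mathbf Y,\mathbf X_T)\in\cdot\,,\ \mathcal G_T\}$ has a $Q$-density $L_T$ with*
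$$\log E_Q[L_T^2]\le Cq^4I_k.$$

*Proof.* Write $x$ for the features in $T$ and $u$ for those in $S\setminus T$. Put $\epsilon^2=m_1^{q-k}$, $N=n\epsilon^2$ and $I=I_k$. Let $K'=K_{S\setminus T}$, with reproducing kernel Hilbert space $\mathcal H'$. We may write
$$f(x,u)=\sum_{\mathbf l}\sqrt{\mu_{\mathbf l}}\,e_{\mathbf l}(x)G_{\mathbf l}(u),$$
where the $G_{\mathbf l}$ are independent Gaussian processes with covariance $K'$. Their coefficients in an orthonormal basis of $\mathcal H'$ are our standard normal coordinates.

*Step 1: averaging over the hidden features.* For a function $w$ of $u$, define $\Xi(w)=\int\zeta(w(u))\in L_2(Q_0)$. Given $(f,\mathbf X_T)$, the outcomes are independent with $Q_0$-densities $1+\Xi(f(X_{iT},\cdot))$.

We differentiate $\Xi$ along $\mathcal H'$. Because $K'$ is pointwise nonnegative,
$$\|\nabla\Xi(w)\|_{HS}^2=\iint\langle\zeta'(w(u)),\zeta'(w(u'))\rangle K'(u,u')\le C\iint K'=C\epsilon^2.$$
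Also, $\|K'\|_{op}\le m_2^{(q-k)/2}\le\epsilon$, so
$$\|\nabla^2\Xi(w)[h,h]\|\le C\int h^2\le C\epsilon\|h\|_{\mathcal H'}^2.$$
For each $x$, the process $f(x,\cdot)$ has covariance $K'$, and $E\,\Xi(f(x,\cdot))=E\zeta(Z)=0$. By (G1),
$$
P\{\|\Xi(f(x,\cdot))\|>q\epsilon\}\le e^{-cq^2}. \tag{8}
$$

*Step 2: truncation.* Let $\chi$ be a smooth function with values in $[0,1]$, equal to one on $[0,1]$ and to zero on $[4,\infty)$. Set $\widetilde\Xi=\chi(\|\Xi\|^2/(q\epsilon)^2)\,\Xi$. Then $1+\widetilde\Xi$ is still a probability density, and the chain rule gives
$$
\|\widetilde\Xi\|\le2q\epsilon,\qquad\|\nabla\widetilde\Xi\|_{HS}\le C\epsilon,\qquad\|\nabla^2\widetilde\Xi[h,h]\|\le C\epsilon\|h\|_{\mathcal H'}^2. \tag{9}
$$
Define $\xi(x)=\widetilde\Xi(f(x,\cdot))$, viewed as an element of $L_2(\nu^k\otimes Q_0)$. By (8) and the Cauchy–Schwarz inequality, $\|E\xi\|\le e^{-cq^2}$. Since $I\ge I_0\ge m_1^{2q}/2$, we have $n\|E\xi\|^2\le I$.

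*Step 3: the large eigenvalues.* Split $K_T$ at $q^{-2}$, and let $f=f^++f^-$ be the corresponding decomposition into independent processes. Put $\bar\xi=E[\xi\mid f^+]$. By (9), the derivative of $\bar\xi$ in the coordinates of $f^+$ has squared Hilbert–Schmidt norm at most $C\epsilon^2\operatorname{tr}K^+$. Hence (G1) and (5) show that, with probability at least $1-e^{-cq^2}$,
$$
n\|\bar\xi\|^2\le2q^2N\operatorname{tr}K^++2n\|E\xi\|^2\le5q^4I. \tag{10}
$$

Let $\mathcal G_T$ be the event that (10) holds and that $\|\Xi(f(X_{iT},\cdot))\|\le q\epsilon$ for every $i$. It has the stated probability because $\log n=O(q)$. On this event truncation changes none of the outcome densities, so
$$L_T\le E_f\Big[\mathbf 1\{(10)\text{ holds}\}\prod_{i=1}^n\{1+\xi(X_{iT})(Y_i)\}\Big].$$
Let $\xi'$ be built from the same $f^+$ and an independent copy of $f^-$. Jensen's inequality in $f^+$ gives
$$
E_Q[L_T^2]\le\sup E\big[(1+\langle\xi,\xi'\rangle)^n\mid f^+\big]\le\sup E[e^F\mid f^+],\qquad F=n\langle\xi,\xi'\rangle, \tag{11}
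$$
where the suprema are over $f^+$ satisfying (10). We fix such an $f^+$ for the rest of the proof. Then $EF=n\|\bar\xi\|^2$.

*Step 4: the small eigenvalues.* A perturbation $h$ of the coordinates of $f^-$ changes $f(x,\cdot)$ by a function $h_x\in\mathcal H'$ with $\int\|h_x\|_{\mathcal H'}^2\le\|K^-\|_{op}|h|^2$. By (9) and (5), the Hessian of $F$ in the coordinates of both copies therefore satisfies
$$\|\nabla^2F\|_{op}\le Cnq\epsilon^2\|K^-\|_{op}\le C/q\le1/3.$$

Let $B_x=\nabla\widetilde\Xi(f(x,\cdot))$. The gradient of $F$ in the first copy has squared norm
$$
n^2\iint K^-(x,\tilde x)\,\big\langle B_x^*\xi'(x),B_{\tilde x}^*\xi'(\tilde x)\big\rangle_{\mathcal H'}. \tag{12}
$$
We take its expectation over the second copy, which leaves $B_x$ fixed. The means $E\xi'=\bar\xi$ contribute at most
$$Cn^2\epsilon^2\|K^-\|_{op}\|\bar\xi\|^2\le n\|\bar\xi\|^2.$$

For the covariance term, note that the derivative of $B_x^*\xi'(x)$ in the coordinates with index $\mathbf l$ is $\sqrt{\mu_{\mathbf l}}\,e_{\mathbf l}(x)$ times an operator. This operator does not depend on $\mathbf l$ and has Hilbert–Schmidt norm at most $C\epsilon^2$. Summation over $\mathbf l$ in (G2) thus produces the factor $K^-(x,\tilde x)$, and the covariance is at most $C\epsilon^4|K^-(x,\tilde x)|$ in absolute value. Its contribution to (12) is at most $CN^2\|K^-\|_{HS}^2\le CI$.

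By symmetry of the two copies, $E|\nabla F|^2\le2n\|\bar\xi\|^2+CI$. Now (G3) and (10) give $\log Ee^F\le Cq^4I$, and (11) proves the theorem. $\square$

We can now state the main result. Let $P_*$ be the law of the data after the feature matrix is replaced by an independent copy. A statistic has *degree at most $D$* if it is a sum $\sum_{|T|\le D}s_T(\mathbf Y,\mathbf X_T)$ of arbitrary functions in $L_2(P_*)$.

**Theorem 3.** *Assume (C1)–(C3). Fix $\delta\in(0,1)$, and let $1\le D\le q$ be any sequence. There is a constant $c_0$ for which the following hold.*

*(a) If $n\ge q^{c_0}n_D$, then some $D$-search with budget $q^2$ outputs exactly $S$ with probability tending to one.*

*(b) If $n\le q^{-5}n_D$, then every $D$-search with budget $p^{1-\delta}$ visits no element of $S$, with probability tending to one.*

*(c) If $n\le q^{-5}n_D$, then there is an event $\mathcal G$ of probability tending to one such that, uniformly over statistics $s$ of degree at most $D$,*
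$$|E[s\mid\mathcal G]-E_*s|\le o(1)\operatorname{Var}_*(s)^{1/2}.$$

*(d) If $n\le q^{-5}n_q$, then every estimator with $|\widehat S|\le p^{1-\delta}$ satisfies $P(\widehat S\cap S\ne\emptyset)\to0$.*

The transition is thus from finding no important feature to finding exactly the right set, within a factor polynomial in $q$. Part (c) is the usual low-degree evidence of hardness. It complements (b) because its statistics may aggregate over all features at once.

*Proof.* For (a), use only the first $\lceil q^{c_0}n_D\rceil$ observations, so that $\log n=O(q)$ by (4). Take
$$k=\min\{D-1,\ q-\lceil8\log q/\log(m_1/m_2)\rceil\}.$$
Since $D-k=O(\log q)$, (3) gives $I_k\ge q^{c_0-C}\log p$, with $C$ not depending on $c_0$. Theorem 1 applies when $c_0$ is large enough.

It remains to express Algorithm 1 as a search. Say that $V$ *certifies* $j$ if some accepted pair $(A,j)$ has $A\cup\{j\}\subseteq V$. Give a block score one if adding it certifies a new feature, and score zero otherwise. Output the certified features. On the event $\widehat S=S$, this search takes at most $q$ steps and outputs $S$.

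For (b)–(d), let $\mathcal G_0$ be the intersection of the events $\mathcal G_T$ over $T\subseteq S$ with $1\le|T|\le D$, where $D=q$ in (d). Theorem 2 and (3) give
$$
P(\mathcal G_0)\to1,\qquad E_Q[L_T^2]\le e^J\ \text{ for all these }T,\qquad J=o(\log p). \tag{13}
$$

To prove (b), let $W$ and $T$ be disjoint sets. Let $E_{W,T}$ be the event that the search visits all of $T$ when blocks meeting $W$ are removed from the competition. This event does not depend on $\mathbf X_W$.

Suppose that the original search visits $S$, and let $T$ be the intersection of $S$ with the first chosen block that meets it. Removing the blocks that meet $S\setminus T$ changes no choice up to and including that step. Hence $E_{S\setminus T,T}$ occurs. The columns outside $S$ and the seed are independent of everything else, so the Cauchy–Schwarz inequality gives
$$P(E_{S\setminus T,T}\cap\mathcal G_0\mid S)\le e^{J/2}\,Q(E_{S\setminus T,T})^{1/2}.$$

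Now let $T$ be a uniform $k$-subset of the uniform set $S$. Given $W=S\setminus T$, the set $T$ is uniform outside $W$. Under $Q$ it is independent of the modified search, which visits at most $p^{1-\delta}$ features. The average of $Q(E_{W,T})$ is therefore at most $(2p^{-\delta})^k$. By Jensen's inequality and a union bound,
$$P(\text{the search visits }S)\le P(\mathcal G_0^c)+e^{J/2}\sum_{k\ge1}q^k(2p^{-\delta})^{k/2}\to0,$$
since both $q$ and $e^J$ are $p^{o(1)}$.

To prove (c), let $L_0$ be the $Q$-density of $\mathbf Y$, and put $\mathcal G=\mathcal G_0\cap\{L_0\ge1/q\}$. We have $P(L_0<1/q)\le1/q$, so $P(\mathcal G)\to1$. Let $L^S$ be the $P_*$-density of the data restricted to $\mathcal G$, given $S$, and let $\bar L$ be its average over $S$. For $T\subseteq S$ with $1\le|T|\le D$,
$$E_*\big[E_*(L^S\mid\mathbf Y,\mathbf X_T)^2\big]\le E_Q\big[L_T^2L_0^{-1}\mathbf 1\{L_0\ge1/q\}\big]\le qe^J.$$

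Take the Hoeffding decomposition over the columns, conditionally on $\mathbf Y$. The component of $L^S$ indexed by $T$ vanishes unless $T\subseteq S$, which has probability at most $(q/p)^{|T|}$. Thus the components of $\bar L$ with $1\le|T|\le D$ have total squared norm at most
$$qe^J\sum_{k\ge1}p^k(q/p)^{2k}\to0.$$
The empty component is $P(\mathcal G\mid\mathbf Y)$, which tends to one in $L_2(P_*)$. Applying the Cauchy–Schwarz inequality to $s-E_*s$ gives (c).

Finally, under $Q$ an estimator is independent of $S$, so it meets $S$ with probability at most $qp^{-\delta}$. By (13) with $T=S$,
$$P(\widehat S\cap S\ne\emptyset)\le P(\mathcal G_0^c)+(e^Jqp^{-\delta})^{1/2}\to0.$$
This proves (d). $\square$

When $\log p$ is polynomial in $q$, (4) gives the selection thresholds stated in Section 1. In ultra-high dimension, the Rényi entropies of the eigenvalues of all orders between one and two enter the answer.

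**Corollary 1.** *Let $\Lambda(\alpha)=\log\sum_l\mu_l^\alpha$. If $D/q\to\theta$ and $q^{-1}\log\log p\to b\in[0,\infty)$, then the critical sample size in Theorem 3 satisfies*
$$
\frac{\log n_D}{q}\to a(\theta,b)=(1-\theta)\log\frac1{m_1}+\max_{1\le\alpha\le2}\frac{b-\theta\Lambda(\alpha)}{\alpha}. \tag{14}
$$

*Proof.* Take $N_D=e^{sq}$, and let $\alpha$ minimize $\alpha s+\theta\Lambda(\alpha)$ on $[1,2]$. Draw $l_1,\dots,l_D$ independently with probabilities $\mu_l^\alpha e^{-\Lambda(\alpha)}$, and put $x=N_D\mu_{\mathbf l}$. Then
$$I_D=e^{\alpha sq+D\Lambda(\alpha)}\,E\big[x^{2-\alpha}/(1+x)\big].$$
The expectation is at most one. By the law of large numbers, $q^{-1}\log x$ converges in probability to $s+\theta\Lambda'(\alpha)$. This limit is zero if $1<\alpha<2$, nonnegative if $\alpha=1$, and nonpositive if $\alpha=2$. In each case the expectation is $e^{-o(q)}$.

Hence $q^{-1}\log I_D\to\min_\alpha\{\alpha s+\theta\Lambda(\alpha)\}$. The limit is strictly increasing in $s$, and it equals $b$ when $s$ is the maximum in (14). $\square$

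We have $-\Lambda(\alpha)/\alpha\le-\frac12\log m_2$ on $[1,2]$. So $a(\theta,b)$ decreases in $\theta$ at rate at least $\log(\sqrt{m_2}/m_1)>0$, and the exponential gap between 1-searches and unrestricted methods persists for every $b$.

Our next result compares selection with prediction of $E[\psi(Y)\mid f,X]=g(f(X))$.

**Theorem 4.** *Assume (C2) and $E\|\zeta(Z)\|^2<\infty$. Suppose that $S$ is known, $q\to\infty$ and $q^{-1}\log n\to a$. Then $\inf_{\widehat g}E\|\widehat g-g\circ f\|_{L_2}^2$ tends to $E[g(Z)^2]$, the risk of the zero predictor, if $a<H$. It tends to zero if $a>H$.*

*Proof.* Choose $a'$ strictly between $a$ and $H$. Write $K_S=K^++K^-$ and $f=f^++f^-$, where $K^+$ keeps the eigenvalues above $e^{-a'q}$. The $\mu_{\mathbf l}$ form a product probability distribution. By the law of large numbers, $\operatorname{tr}K^+\to0$ if $a'<H$, and $\operatorname{tr}K^-\to0$ if $a'>H$.

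Suppose $a<H$. We may assume that $|\widehat g|\le\sup|g|$. In mean square, $g\circ f$ differs by $o(1)$ from $\Delta=g\circ f^--E[g\circ f^-]$. For each fixed $\widehat g$, the variable $\langle\widehat g,\Delta\rangle$ is centered and $Ce^{-a'q/2}$-Lipschitz in the Gaussian coordinates. It is therefore sub-Gaussian with that constant. The mutual information between $f$ and the data is at most $nE\|\zeta(Z)\|^2$. The Donsker–Varadhan inequality then gives, for data-dependent $\widehat g$,
$$E\langle\widehat g,\Delta\rangle\le Ce^{-a'q/2}\sqrt n\to0.$$
Expanding the square proves the first claim.

Suppose $a>H$. Minimize $\sum_i\{\psi(Y_i)-g(h(X_i))\}^2$ over the ball of squared radius $qe^{a'q}$ in the Hilbert space of $K_S$. Since $K^+$ has rank at most $e^{a'q}$, the ball contains $f^+$ with probability at least $1-1/q$. Its Rademacher complexity is at most $(qe^{a'q}/n)^{1/2}\to0$. The loss is bounded and Lipschitz in $h$, and $E\|f-f^+\|^2\to0$. The contraction inequality proves the second claim. $\square$

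## 4 Numerical Illustration

Suppose that the features take the values 0 and 1 with equal probability, and let $r=\rho(0,1)$. Then $m_1=(1+r)/2$ and $m_2=(1+r^2)/2$, and the eigenvalues are $(1\pm r)/2$. When $\log p$ is polynomial in $q$, each threshold has the form $B^{q+o(q)}$. Table 1 gives the base $B$, calculated from the formulas above.

**Table 1.** Bases of the thresholds for binary features.

| $r$ | Any method | $q/2$ features per step | One feature per step | Prediction |
|---|---|---|---|---|
| 1/10 | 1.41 | 1.60 | 1.82 | 1.99 |
| 1/3 | 1.34 | 1.42 | 1.50 | 1.89 |
| 1/2 | 1.26 | 1.30 | 1.33 | 1.75 |

As $r\to0$, the values of $f$ become independent. The base for unrestricted selection then tends to $\sqrt2$, in agreement with the rate of Beretta et al. (2025). The base for 1-searches tends to 2, so these searches need nearly the square of the optimal sample size.

## 5 Application

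We apply the results to ordinary Gaussian process regression, $Y=f(X)+\tau\varepsilon$, where $\varepsilon$ is standard normal and $\tau>0$ is fixed. Condition (C3) fails here, but the three principal thresholds are unchanged.

**Theorem 5.** *For this model under (C1), Theorem 3(a), Theorem 3(d) and Theorem 4 hold. Theorem 3(b) and (c) hold for $D=1$.*

*Proof.* Condition (C2) holds with $\psi=\tanh$, and part (a) did not use (C3). For standard normal variables $Z,Z'$ with correlation $\varrho\in[0,1]$, Mehler's formula gives
$$E\langle\zeta(Z),\zeta(Z')\rangle=\sum_{r\ge1}\{\varrho/(1+\tau^2)\}^r\le\varrho/\tau^2.$$
In particular, Theorem 4 applies.

For $T=\{j\}\subseteq S$, let $\xi_j(x)=\Xi(f(x,\cdot))$ as in Theorem 2, without truncation. The last display gives $E\|\xi_j\|^2\le m_1^{q-1}/\tau^2$. Thus the events $\mathcal G_{\{j\}}=\{n\|\xi_j\|^2\le q^2N_1\}$ hold for all $j\in S$ with probability $1-O(1/q)$. Jensen's inequality gives $E_Q[L_{\{j\}}^2]\le e^{q^2N_1}$. When $n\le q^{-5}n_1$, we have $q^2N_1=o(\log p)$. This is (13) for $D=1$, so (b) and (c) follow.

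For (d), let $\mathbf K$ be the Gram matrix of $K_S$, and let $\eta_i$ be the eigenvalues of $(\mathbf K-\mathbf I)/(1+\tau^2)$. They are at least $-1/(1+\tau^2)$. Given $S$, the Kullback–Leibler divergence of the data from $Q$ is therefore
$$\tfrac12E\sum_i\{\eta_i-\log(1+\eta_i)\}\le CE\sum_i\max_{|u|\le1}(u\eta_i-u^2/2).$$
Split $K_S$ at 1, and let $\mathbf K^\pm$ be the two Gram matrices with their diagonals removed. Then $\mathbf K-\mathbf I=\mathbf K^++\mathbf K^-$. The last sum equals
$$\max_{\|M\|_{op}\le1}\Big\{\frac{\langle M,\mathbf K^++\mathbf K^-\rangle}{1+\tau^2}-\frac12\|M\|_F^2\Big\},$$
which is at most $\|\mathbf K^+\|_{\mathrm{nuc}}+\|\mathbf K^-\|_F^2/2$. By (5), its expectation is at most
$$2n\operatorname{tr}K^++n^2\|K^-\|_{HS}^2/2\le5I_q.$$
Under $Q$, an estimator meets an independent uniform $S$ with probability at most $qp^{-\delta}$. Fano's inequality now gives
$$P(\widehat S\cap S\ne\emptyset)\le\frac{CI_q+\log2}{\log(p^\delta/q)}\to0.\qquad\square$$

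The $q$-subset with the largest marginal likelihood is the posterior mode, so it maximizes the probability of exact recovery. It therefore equals $S$ with probability tending to one once $n\ge q^{c_0}n_q$. Nevertheless, up to the exponentially larger sample size $q^{-5}n_1$, forward-backward optimization of the same likelihood from the empty set meets no important feature among the first $p^{1-\delta}$ that it visits.

## 6 Discussion

For a typical function of the tensor product kernel, we have determined the sample size needed for feature selection at every block size of the search. Marginal screening is optimal among 1-searches up to a polynomial factor in $q$, although the joint distribution identifies the features from exponentially fewer observations. The obstacle is that averaging over each hidden feature multiplies the signal variance by $m_1$. This costs only a constant when $q$ is fixed, so there is no conflict with the theorem of Yu et al. (2021) or with the guarantees for hierarchical signals.

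The results have several limits. They are averages over a Gaussian prior with equal weights, independent features and known parameters. For $D<q$, the lower bounds concern searches and low-degree statistics, and they do not cover every efficient algorithm. For the identity link, we have proved matching lower bounds only at $D=1$ and $D=q$. We have also made no attempt to optimize the powers of $q$.

Dependent features are the most important extension. Correlated features can carry information about the hidden ones, so the factor $m_1^{q-k}$ should be replaced by a quantity that depends on the design. It would be useful to know which designs close the gap between $n_1$ and $n_q$.
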